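\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathscr C}
\newcommand{\Law}{\mathscr L}
\newcommand{\vv}{\varepsilon}
\newcommand{\rd}{\mathrm d}
\newcommand{\hth}{\widehat\theta_{n,\vv}}
\newcommand{\hY}{\widehat Y}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\hu}{\widehat u}
\newcommand{\bT}{\overline\Theta}

\title{\bf A short proof of the least squares limit theorem for
path-distribution dependent stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

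\begin{abstract}
We give a short proof of the theorem of Ren and Wu on the least squares
estimator of a drift parameter in a path-distribution dependent stochastic
differential equation with small noise. Consistency, the rate and the Gaussian
limit all follow from one weighted estimate, and only one derivative in the
parameter is needed. We also show that their separate consistency theorem,
which assumes no regularity in the parameter, is false even for continuous
drifts. For such drifts it becomes true if the dependence on the parameter is
H\"older, or if the sample size grows at most polynomially in the inverse noise
level.
\end{abstract}

\section{Introduction}
When a stochastic differential equation (SDE) has noise of small size $\vv$, a
parameter in its drift can usually be recovered, with error of order $\vv$,
from one path on a fixed time interval. See \cite{Ku} for continuous
observations, \cite{SU,U} for discrete ones, and \cite{LSS} for the least
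squares estimator (LSE) under L\'evy noise.

Ren and Wu \cite{RW} treated coefficients that depend on a segment of the path
and on its law. They built an LSE from the Euler--Maruyama (EM) scheme, and
stated its consistency and its asymptotic distribution as Theorems 3.1 and 4.1
(we refer throughout to the arXiv version). Their argument compares the scheme
with its continuous-time version, that version with the SDE, and the SDE with
its noiseless limit. It then applies an argmax theorem, finds the limits of the
gradient and the Hessian of the contrast, and inverts a Taylor expansion.
Later work also assumes higher derivatives in the parameter: two in the
extension to monotone drifts \cite{RW2}, and three in the joint estimation of
drift and diffusion for delay equations \cite{NS}. Yoshida's simplified general
theory \cite{Y} requires moment bounds on the Hessian and rests on a polynomial
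large deviation inequality.

In this paper we prove \cite[Theorem 4.1]{RW} under weaker hypotheses, with no
Hessian and no preliminary proof of consistency. One Gronwall estimate compares
the scheme directly with the noiseless limit. We then put
$\theta=\theta_0+\vv u$, divide the stochastic remainder of the contrast by
$1+|u|^2$, and apply Sobolev's inequality once, on the whole rescaled parameter
set. The weight is large enough to make the resulting integral converge, and
small enough to be absorbed by the quadratic part of the contrast. Hence large
and small $u$ need no separate treatment. We prove the required Sobolev
inequality in a few lines, so the only non-elementary tool is the
Burkholder--Davis--Gundy (BDG) inequality.

The ingredients are classical. The rescaled contrast comes from
\cite{IH,Ku}. For Sobolev's inequality as a bound on parameter-dependent
martingales, and for the use of a global quadratic lower bound, see
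\cite[Remark 2.2 and condition S2]{Y}. Weighted remainders and the comparison
with the minimiser of a quadratic are ideas found in Pollard \cite{Po}; see
also \cite[Theorem 5.23]{V}. Our contribution is to combine these into the
single global estimate of Lemma \ref{key}, and to disprove and correct
\cite[Theorem 3.1]{RW}.

Section \ref{pre} describes the model and gives two basic lemmas. Section
\ref{con} concerns consistency without differentiability. Section \ref{asy}
proves the main theorem and can be read directly after Section \ref{pre}. The
letter $c$ denotes positive constants that do not depend on $n$, $\vv$ or
$\theta$. Unless we say otherwise, limits are taken as $\vv\to0$ and
$n\to\infty$, with no relation between the two.

\section{Preliminaries}\label{pre}
We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms and $A^*$ for the
transpose of $A$. Fix $T,r_0>0$, and let $\|\cdot\|_T$ and
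$\langle\cdot,\cdot\rangle_T$ be the norm and inner product of
$L^2([0,T];\R^m)$. Let $\CC=C([-r_0,0];\R^d)$, with the uniform norm. The
segment of a path $X$ at time $t$ is $X_t=X(t+\cdot)\in\CC$, and $\Law_\zeta$
is the law of $\zeta$. Let $\mathcal P_2(\CC)$ be the set of laws on $\CC$ with
finite second moment, with the quadratic Wasserstein distance $\mathbb W_2$.
For $z=(\zeta,\mu)$ and $z'=(\zeta',\mu')$ in $\CC\times\mathcal P_2(\CC)$, put
\[
\rho(z,z')=\|\zeta-\zeta'\|_\infty+\mathbb W_2(\mu,\mu').
\]

Let $\Theta\subset\R^p$ be open, bounded and convex, and let $B$ be an
$m$-dimensional Brownian motion. For $\vv\in(0,1)$ the model is
\begin{equation}\label{sde}
\rd X^\vv(t)=b(X^\vv_t,\Law_{X^\vv_t},\theta)\,\rd t
+\vv\,\sigma(X^\vv_t,\Law_{X^\vv_t})\,\rd B(t),\qquad X^\vv_0=\xi\in\CC,
\end{equation}
with true parameter $\theta_0\in\Theta$. We always take $b(z,\cdot)$ to be
continuous on $\bT$. The following conditions are meant for all $z,z'$ and all
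$\theta\in\bT$.
\begin{enumerate}
\item[\bf(A1)] $|b(z,\theta)-b(z',\theta)|+|\sigma(z)-\sigma(z')|\le
c\,\rho(z,z')$.
\item[\bf(A2)] $\hs:=(\sigma\sigma^*)^{-1}$ exists, and
$|\hs(z)-\hs(z')|\le c\,\rho(z,z')$.
\item[\bf(A3)] $\xi$ is Lipschitz.
\item[\bf(B1)] $b(z,\cdot)\in C^1(\bT)$, and
$|\nabla_\theta b(z,\theta)-\nabla_\theta b(z',\theta)|\le c\,\rho(z,z')$.
\end{enumerate}
We use (A2) only at pairs of the form $(\zeta,\Law_\zeta)$. The limit theorem
of \cite{RW} also assumes (B2), the analogous Lipschitz bound for the second
derivative of $b(z,\cdot)$ on $\bT$. The existence of that derivative implies
the $C^1$ property which we have included in (B1).

Let $\delta=T/n=r_0/M$ with integers $n,M$, and put $t_k=k\delta$ and
$\triangle B_k=B(t_k)-B(t_{k-1})$. The EM scheme is given by $Y(t_k)=\xi(t_k)$
for $-M\le k\le0$ and
\begin{equation}\label{em}
Y(t_k)=Y(t_{k-1})+b(z_{t_{k-1}},\theta_0)\,\delta
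+\vv\,\sigma(z_{t_{k-1}})\triangle B_k,\qquad 1\le k\le n.
\end{equation}
Here $\hY_{t_k}\in\CC$ interpolates $Y(t_{k-M}),\dots,Y(t_k)$ linearly, and
\[
z_t=(\hY_{t_k},\Law_{\hY_{t_k}})\qquad\text{for }t\in[t_k,t_{k+1}).
\]
With $P_k(\theta)=Y(t_k)-Y(t_{k-1})-b(z_{t_{k-1}},\theta)\delta$, define
\[
\Psi(\theta)=\vv^{-2}\delta^{-1}\sum_{k=1}^n
P_k(\theta)^*\hs(z_{t_{k-1}})P_k(\theta),\qquad
\Phi(\theta)=\vv^2\{\Psi(\theta)-\Psi(\theta_0)\}.
\]
The LSE $\hth$ is any measurable minimiser of $\Phi$ on $\bT$. By continuity
this includes every minimiser on $\Theta$.

\begin{rem}
This is the estimator defined in \cite[(2.2)--(2.8)]{RW}. As there, the data
are the values of the scheme at the true parameter, and the laws in $\Psi$ do
not vary with $\theta$. We make no claim about contrasts built from exact
samples of \eqref{sde}.
\end{rem}

Let $X^0$ be the deterministic solution of \eqref{sde} for $\vv=0$ and
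$\theta=\theta_0$, which exists uniquely under (A1). Put
\[
z^0_t=(X^0_t,\Law_{X^0_t}),\qquad D=\sup_{0\le t<T}\rho(z_t,z^0_t).
\]

\begin{lem}\label{gron}
Under {\rm(A1)}, for every $q\ge2$ we have $\E D^q\le c$ and $\E D^q\to0$.
\end{lem}

\begin{proof}
Let $\omega$ be the modulus of continuity of $X^0$ on $[-r_0,T]$, evaluated at
$2\delta$. Let $e_k=\max_{j\le k}|Y(t_j)-X^0(t_j)|$; by induction on $k$, it
has all moments. For $t\in[t_k,t_{k+1})$, the value $\hY_{t_k}(s)$ is a convex
combination of values $Y(t_j)$ with $j\le k$ and $|t_j-(t+s)|\le2\delta$. So
$\|\hY_{t_k}-X^0_t\|_\infty\le e_k+\omega$, and therefore
\begin{equation}\label{rho}
\rho(z_t,z^0_t)\le e_k+(\E e_k^2)^{1/2}+2\omega.
\end{equation}
By \eqref{em},
\[
Y(t_k)-X^0(t_k)=\int_0^{t_k}\{b(z_t,\theta_0)-b(z^0_t,\theta_0)\}\,\rd t
+\vv\int_0^{t_k}\sigma(z_t)\,\rd B(t).
\]
Now (A1), the H\"older and BDG inequalities, and \eqref{rho} give
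\[
\E e_k^q\le c\,\vv^q+c\int_0^{t_k}\E\rho(z_t,z^0_t)^q\,\rd t
\le c\,(\vv+\omega)^q+c\,\delta\sum_{j=0}^{k-1}\E e_j^q.
\]
The discrete Gronwall inequality and \eqref{rho} yield
$\E D^q\le c\,(\vv+\omega)^q$.
\end{proof}

For $0\le t<T$ and $\theta\in\bT$ set
\[
F_t(\theta)=\sigma(z_t)^*\,\hs(z_t)\{b(z_t,\theta)-b(z_t,\theta_0)\},\qquad
J(\theta)=\int_0^TF_t(\theta)^*\,\rd B(t),
\]
and define $F^0_t(\theta)$ in the same way from $z^0_t$. The integral
$J(\theta)$ is the finite sum $\sum_kF_{t_{k-1}}(\theta)^*\triangle B_k$. It is
thus defined for all $\theta$ simultaneously, and is as smooth in $\theta$ as
$b$ is.

\begin{lem}\label{basic}
Under {\rm(A1)} and {\rm(A2)},
\begin{equation}\label{id}
\Phi(\theta)=\|F(\theta)\|_T^2-2\vv J(\theta).
\end{equation}
There is a random variable $\eta=\eta_{n,\vv}$, tending to $0$ in every $L^q$
with $q<\infty$, such that for all $t$ and $\theta$
\begin{equation}\label{eta}
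|F_t(\theta)-F^0_t(\theta)|\le\eta\qquad\text{and, under {\rm(B1)},}\qquad
|\nabla F_t(\theta)-\nabla F^0_t(\theta)|\le\eta.
\end{equation}
\end{lem}

\begin{proof}
Evaluate the coefficients at $z_{t_{k-1}}$ and put $a=b(\theta)-b(\theta_0)$.
Then $P_k(\theta)=\vv\sigma\triangle B_k-\delta a$, so the $k$th term of
$\Phi(\theta)$ is $\delta a^*\hs a-2\vv a^*\hs\sigma\triangle B_k$. Since
$a^*\hs a=|\sigma^*\hs a|^2$, this proves \eqref{id}. Each of $F$ and
$\nabla F$ is a product of three factors that are Lipschitz in $z$ and bounded
along $z^0$, uniformly in $\theta$. Hence \eqref{eta} holds with
$\eta=cD(1+D)^2$, and Lemma \ref{gron} applies.
\end{proof}

The limiting contrast of \cite[(3.3)]{RW} is
$\Xi(\theta)=\|F^0(\theta)\|_T^2$, which is continuous on $\bT$. The
identifiability condition is
\begin{equation}\label{ident}
\Xi(\theta)>0\qquad\text{for all }\theta\in\bT\setminus\{\theta_0\}.
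\end{equation}

\begin{rem}\label{read}
We correct two misprints in \cite{RW}. First, positivity of $\Xi$ is required
there on all of $\bT$, although $\Xi(\theta_0)=0$; the intended form
\eqref{ident} appears in \cite[Theorem 1.1]{RW2}. Second,
\cite[Theorem 4.1]{RW} repeats (A2) and (A3) where (B1) and (B2) are meant.
Section 2 of that paper imposes (B1) and (B2) for this theorem, and its proof
uses them. The statement also presupposes that the matrix $I(\theta_0)$ below
is invertible.
\end{rem}

\section{Consistency of the LSE}\label{con}
Under the hypotheses of the main theorem, consistency is part of the conclusion
of Section \ref{asy}. Here we consider drifts that need not be differentiable
in $\theta$.

\begin{thm}\label{th1}
Assume {\rm(A1)}, {\rm(A2)}, \eqref{ident} and, for some $\kappa>0$, one of the
following:
\begin{enumerate}
\item[\rm(i)] for some $\alpha\in(0,1]$ and all $z,\theta,\theta'$,
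\[
|b(z,\theta)-b(z,\theta')|\le
c\,(1+\rho(z,z^0_0))^\kappa\,|\theta-\theta'|^\alpha;
\]
\item[\rm(ii)] {\rm(A3)} holds, and the limit is taken with
$n\le\vv^{-\kappa}$.
\end{enumerate}
Then $\hth\to\theta_0$ in probability.
\end{thm}

Condition (i) follows from (B1), and is of a kind familiar in nonlinear
regression; see, e.g., \cite[Lemma 4.4]{W}. In \cite[Theorem 3.1]{RW}
consistency is asserted under (A1)--(A3) and identifiability alone. The proof
there infers uniform convergence of $\Phi$ from convergence at each $\theta$.
The next example shows that the assertion itself fails, so that some further
hypothesis is necessary.

\begin{exa}\label{counter}
Let $d=m=p=1$, $T=r_0=1$, $\xi=0$, $\sigma=1$, $\Theta=(-1,3)$ and $\theta_0=0$.
Let $\mathcal K$ be the set of $1$-Lipschitz maps $\CC\to[1,2]$, with the
topology of pointwise convergence. It is convex and compact, and it is
metrisable because $\CC$ is separable. Every nonempty compact metrisable space
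is a continuous image of the Cantor set \cite[Theorem 4.18]{Ke}. Map the
ternary Cantor set of $[1,2]$ continuously onto $\mathcal K$, and extend the
map linearly across the gaps and by constants outside $[1,2]$. This gives a
continuous curve $(g_\theta)_{\theta\in\bT}$ with
$\{g_\theta:1\le\theta\le2\}=\mathcal K$. Define
\[
b(\zeta,\mu,\theta)=(|\theta|\wedge1)\,g_\theta(\zeta).
\]
This drift is bounded and jointly continuous, (A1)--(A3) hold, and
$\Xi(\theta)\ge\theta^2\wedge1$. The minimum of $\Phi$ is attained in
$[0,2]\subset\Theta$, and $Y(t_k)=\vv B(t_k\vee0)$. We claim that
$\PP(\hth>1)\to1$ if $n=n(\vv)$ grows fast enough.

Fix $\vv$, let $n$ be even and large, and put $a=20\sqrt\delta/\vv\le1$. For
$0\le l<k<n$,
\[
\|\hY_{t_k}-\hY_{t_l}\|_\infty\ge\max_{1\le j\le k}|Y(t_j)-Y(t_{j-k+l})|.
\]
Given the path up to $t_{j-1}$, the $j$th difference is Gaussian with variance
$\vv^2\delta$. So the maximum is less than $a$ with probability at most
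$\tau^k$, where $\tau=\PP(|B(1)|<20\vv^{-2})<1$. Hence, outside an event of
probability at most $n^2\tau^{n/2}$, all these distances with $k\ge n/2$ are at
least $a$. In that case let $A=\{k:n/2\le k<n,\ \triangle B_{k+1}>0\}$ and
\[
g(\zeta)=1+\min\Big\{a,\ \min_{0\le l<n,\ l\notin A}
\|\zeta-\hY_{t_l}\|_\infty\Big\}.
\]
Then $g\in\mathcal K$ and $g(\hY_{t_k})=1+a\mathbf 1_A(k)$ for $0\le k<n$.
Since $g=g_\theta$ for some $\theta\in[1,2]$, the pathwise identity \eqref{id}
gives
\[
\min\Phi\le4-2\vv B(1)-40\sqrt\delta\sum_{n/2\le k<n}(\triangle B_{k+1})^+.
\]
By the law of large numbers, the quantity subtracted last tends in probability
to $20/\sqrt{2\pi}>7$ as $n\to\infty$. We may therefore choose
$n(\vv)\ge1/\vv$ so that $\min\Phi\le-3-2\vv B(1)$ with probability at least
$1-\vv$. For $|\theta|\le1$, however, $\Phi(\theta)\ge-2\vv|J(1)|$, and
$\E J(1)^2\le4$. The claim follows.
\end{exa}

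Theorem \ref{th1} rests on one lemma, for which we recall two classical
inequalities. Write $[f]_\beta=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\beta$.
\begin{itemize}
\item \emph{Kolmogorov} \cite[Theorem I.2.1 and its proof]{RY}. Let $f$ be a
continuous random field on a cube in $\R^l$ with
$\E|f(x)-f(y)|^q\le C|x-y|^{\alpha q}$, where $q\ge1$. If
$0<\beta<\alpha-l/q$, then $\E[f]_\beta^q\le cC$, with $c$ independent of $f$.
\item \emph{Young} \cite{Yo}. If $\alpha,\beta\in(0,1]$ and $\alpha+\beta>1$,
then all functions $f,g$ on the grid $\{t_0,\dots,t_n\}$ satisfy
\[
\Big|\sum_{k=1}^nf(t_{k-1})^*\{g(t_k)-g(t_{k-1})\}\Big|
\le c\,(|f(0)|+[f]_\alpha)[g]_\beta,
\]
with $c$ depending only on $\alpha$, $\beta$ and $T$.
\end{itemize}

\begin{lem}\label{supJ}
Under the hypotheses of Theorem \ref{th1},
$\E\sup_{\theta\in\bT}|J(\theta)|\le c$.
\end{lem}

\begin{proof}
In case (i), BDG and Lemma \ref{gron} give
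$\E|J(\theta)-J(\theta')|^q\le c|\theta-\theta'|^{\alpha q}$ for each $q\ge2$.
Extend $J$ to a cube by composing it with the nearest-point projection onto
$\bT$, which is $1$-Lipschitz. Since $J(\theta_0)=0$, Kolmogorov's inequality
with large $q$ gives the bound.

In case (ii), put $\gamma=\min\{\frac18,\frac1{3\kappa}\}$,
$\alpha=\frac12+2\gamma$ and $\beta=\frac12-\gamma$, and take all seminorms
over grid points. By BDG, Lemma \ref{gron} and Kolmogorov's inequality, the
martingales $V=\int_0^\cdot\sigma(z_t)\,\rd B(t)$ and
$W=\int_0^\cdot(\hs\sigma)(z_t)\,\rd B(t)$ satisfy
$\E[V]_\beta^2+\E[W]_\beta^2\le c$. Distinct grid points are at least $\delta$
apart, so \eqref{em} and (A3) give
\[
[Y]_\alpha\le c\,(1+D)+\vv\delta^{-3\gamma}[V]_\beta.
\]
As $\vv\delta^{-3\gamma}\le c$, we get $\E[Y]_\alpha^2\le c$. Since
$\|\hY_{t_k}-\hY_{t_l}\|_\infty\le[Y]_\alpha|t_k-t_l|^\alpha$, it follows that
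$\rho(z_{t_k},z_{t_l})\le(c+[Y]_\alpha)|t_k-t_l|^\alpha$. Apply Young's
inequality with $f(t)=b(z_t,\theta)-b(z_t,\theta_0)$ and $g=W$. By (A1),
$\sup_\theta|J(\theta)|\le c(1+[Y]_\alpha)[W]_\beta$, and the Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Since $\Phi(\hth)\le\Phi(\theta_0)=0$, Lemmas \ref{basic} and \ref{supJ} give
\[
\Xi(\hth)^{1/2}\le\sqrt T\,\eta+\Big(2\vv\sup_{\theta}|J(\theta)|\Big)^{1/2}
\longrightarrow0\quad\text{in probability}.
\]
By continuity, compactness and \eqref{ident}, $\Xi$ is bounded away from zero
outside each neighbourhood of $\theta_0$.
\end{proof}

\section{Asymptotic distribution of the LSE}\label{asy}
Under (B1), put
\[
G_t=\nabla F^0_t(\theta_0)
=\sigma(z^0_t)^*\,\hs(z^0_t)\nabla_\theta b(z^0_t,\theta_0),\qquad
I(\theta_0)=\int_0^TG_t^*G_t\,\rd t,\qquad Z=\int_0^TG_t^*\,\rd B(t).
\]
In the notation of \cite{RW}, $G_t^*$ is $\Upsilon(X^0_t,\theta_0)$. The matrix
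$I(\theta_0)$ is the same as there, because
$G^*G=(\nabla_\theta b)^*\hs\,\nabla_\theta b$.

\begin{thm}\label{th2}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(B1)} and \eqref{ident}, and let $I(\theta_0)$
be invertible. Then, as $\vv\to0$ and $n\to\infty$,
\[
\vv^{-1}(\hth-\theta_0)\longrightarrow I(\theta_0)^{-1}Z
\quad\text{in probability}.
\]
In particular $\hth$ is consistent, and the limit law is
$\mathcal N(0,I(\theta_0)^{-1})$.
\end{thm}

By Remark \ref{read}, this contains \cite[Theorem 4.1]{RW}. The hypotheses (A3)
and (B2) of that theorem are not needed, nor are its continuity assumptions on
the matrix functions $I(\cdot)$ and $K(\cdot)$.

We work on the convex set $U_\vv=\vv^{-1}(\bT-\theta_0)$ and fix $q=p+1$. The
first lemma is Sobolev's inequality, with its standard proof. What matters is
that the constant does not depend on $\vv$.

\begin{lem}\label{sob}
Every $g\in C^1(U_\vv)$ satisfies
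$\displaystyle\sup_{U_\vv}|g|^q\le c\int_{U_\vv}(|g|^q+|\nabla g|^q)\,\rd u$.
\end{lem}

\begin{proof}
Fix $u\in U_\vv$. The set $S=(1-\vv)u+\vv U_\vv$ is a translate of $\bT$, and
$u\in S\subset U_\vv$. For $y\in S$,
\[
|g(u)|\le|g(y)|+\operatorname{diam}\Theta\int_0^1|\nabla g(u+s(y-u))|\,\rd s.
\]
Take norms in $L^q(S,\rd y)$. By a change of variables the integrand has norm
at most $s^{-p/q}\|\nabla g\|_{L^q(S)}$, and $s^{-p/q}$ is integrable on
$(0,1)$.
\end{proof}

For $u\in U_\vv$ define the remainders
\[
h_t(u)=\vv^{-1}F_t(\theta_0+\vv u)-G_tu,\qquad
R(u)=\vv^{-1}J(\theta_0+\vv u)-u^*Z.
\]
Then \eqref{id} becomes
\begin{equation}\label{L}
L(u):=\vv^{-2}\Phi(\theta_0+\vv u)=\|Gu+h(u)\|_T^2-2u^*Z-2R(u).
\end{equation}
Let
\[
w(s)=\sup\{|\nabla F^0_t(\theta)-G_t|:\ 0\le t\le T,\ \theta\in\bT,\
|\theta-\theta_0|\le s\}.
\]
By (A1), (A2) and (B1), $\nabla F^0$ is jointly continuous on $[0,T]\times\bT$.
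So $w$ is bounded and nondecreasing, and $w(s)\to0$ as $s\to0$. From
\eqref{eta} and $h_t(0)=0$ we get
\begin{equation}\label{h}
|\nabla h_t(u)|\le\eta+w(\vv|u|),\qquad |h_t(u)|\le|u|\{\eta+w(\vv|u|)\}.
\end{equation}

\begin{lem}\label{key}
Under {\rm(A1)}, {\rm(A2)} and {\rm(B1)},
\[
N:=\sup_{u\in U_\vv}\frac{|R(u)|}{1+|u|^2}\longrightarrow0\quad\text{in }L^q.
\]
\end{lem}

\begin{proof}
Since $J$ is a finite sum, $R$ is pathwise $C^1$. For each $u$, almost surely,
\[
R(u)=\int_0^Th_t(u)^*\,\rd B(t),\qquad
\nabla R(u)=\int_0^T\nabla h_t(u)^*\,\rd B(t).
\]
So BDG and \eqref{h} give
\[
\E(|R(u)|+|\nabla R(u)|)^q\le c\,(1+|u|)^q\{\E\eta^q+w(\vv|u|)^q\}.
\]
Apply Lemma \ref{sob} to $g(u)=R(u)/(1+|u|^2)$. Both $|g|$ and $|\nabla g|$ are
at most $(|R|+|\nabla R|)/(1+|u|^2)$, and hence
\[
\E N^q\le c\int_{\R^p}\frac{\E\eta^q+w(\vv|u|)^q}{(1+|u|)^q}\,\rd u.
\]
As $q>p$, the right side tends to $0$ by dominated convergence.
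\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The point $\hu=\vv^{-1}(\hth-\theta_0)$ minimises $L$ on $U_\vv$. We compare it
first with $0$ and then with $v=I(\theta_0)^{-1}Z$.

There is a constant $\lambda>0$ such that
$\|F^0(\theta)\|_T\ge3\lambda|\theta-\theta_0|$ on $\bT$. Near $\theta_0$ this
holds because $F^0(\theta)=G(\theta-\theta_0)+o(|\theta-\theta_0|)$ and
$I(\theta_0)$ is positive definite. Elsewhere it holds by \eqref{ident} and
compactness. The difference $F-F^0$ vanishes at $\theta_0$ and has gradient
bounded by $\eta$. Therefore
\[
\|Gu+h(u)\|_T=\vv^{-1}\|F(\theta_0+\vv u)\|_T\ge(3\lambda-\sqrt T\,\eta)|u|,
\qquad u\in U_\vv.
\]
The event $\Gamma=\{\sqrt T\,\eta\le\lambda,\ N\le\lambda^2,\ v\in U_\vv\}$ has
probability tending to one, by Lemmas \ref{basic} and \ref{key} and because
$\Theta$ is open. On $\Gamma$, the inequality $L(\hu)\le L(0)=0$ and \eqref{L}
give
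\[
4\lambda^2|\hu|^2\le2|Z||\hu|+2\lambda^2(1+|\hu|^2),
\qquad\text{so that}\qquad|\hu|\le1+\lambda^{-2}|Z|.
\]
Thus on $\Gamma$ both $\hu$ and $v$ lie in the ball of radius
$H=1+\lambda^{-2}|Z|+|v|$. This radius is a finite random variable that depends
on neither $n$ nor $\vv$.

Since $u^*Z=\langle Gu,Gv\rangle_T$, completing the square in \eqref{L} gives
\[
L(u)=\|G(u-v)\|_T^2-\|Gv\|_T^2+Q(u),\qquad
Q(u)=2\langle Gu,h(u)\rangle_T+\|h(u)\|_T^2-2R(u).
\]
For $|u|\le H$ we have $|h_t(u)|\le H\{\eta+w(\vv H)\}$ and
$|R(u)|\le(1+H^2)N$. Hence
$\overline Q:=\sup\{|Q(u)|:u\in U_\vv,\ |u|\le H\}$ tends to $0$ in
probability. On $\Gamma$, the inequality $L(\hu)\le L(v)$ now yields
\[
(\hu-v)^*I(\theta_0)(\hu-v)=\|G(\hu-v)\|_T^2\le2\overline Q.
\]
As $I(\theta_0)$ is positive definite, $\hu\to v$ in probability.
\end{proof}

\end{document}
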